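\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The cluster size needed to escape the local minima\\
of the CDMA MAP demodulator at low load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits a local search must be allowed to flip at once
before the maximum-{\it a-posteriori} (MAP) solution of a code-division
multiple-access (CDMA) system becomes its only resting point. The system
has $K$ users of equal power, random binary codes of length $\alpha K$
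and Gaussian noise of variance $1/\beta_s$. Both $\alpha$ and $\beta_s$
may depend on $K$. We prove that for $\alpha\ge 7.18$ the answer is
governed by the single parameter $\theta=K\beta_s e^{-\alpha\beta_s}$.
If $\theta\to0$, the MAP solution is with high probability the only
local minimum. If $\theta\to\infty$, the critical cluster size and the
logarithm of the number of local minima are both of order $\theta$ in
probability. The two lower bounds require only that $\alpha$ stay above
a constant larger than $1$. For fixed $\alpha\ge7.18$, it follows that
spurious minima disappear when the signal-to-noise ratio $\alpha\beta_s$
passes $\log K+\log\log K$. The earlier sufficient condition was a
signal-to-noise ratio proportional to $K$.
\end{abstract}

\noindent{\bf Keywords:} CDMA, Spin Glasses, Metastable States, Cluster
Flips, Local Search, Pseudogap

\section{Introduction}

MAP demodulation of a randomly spread CDMA signal is a ground state
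problem for a disordered Ising system \cite{Tanaka}. A search that flips
one bit at a time stops at the first local minimum it meets. Hatchett and
Inoue \cite{HI} counted these minima for $K$ users and $N=\alpha K$
chips, first by the annealed method of Tanaka and Edwards \cite{TE} and
then by a replica symmetric calculation. They found exponentially many.
They also mentioned stability against flips of whole clusters of bits,
and left it aside. This suggests a question. How large must the clusters
be in order to remove every spurious solution, and when do single bits
already suffice?

The closest rigorous result that we know is due to Sun \cite{Sun,Sun2}.
He showed that if
\begin{equation}
\alpha>\alpha_*\equiv\frac{4\log2}{2\log 2-1}=7.177\ldots
\end{equation}
and the signal-to-noise ratio (SNR) is proportional to $K$, then every
local minimum is global in the large system limit. For square Gaussian
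channels, Hassibi {\it et al.} \cite{Hassibi} related local minima to
slow mixing and showed that the MAP solution is free of errors above SNR
$2\log K$. Papailiopoulos \cite{Papa} recently reached this threshold in
polynomial time. For mean-field Ising spin glasses, annealed counts are
now rigorous, also in an external field \cite{ADLO,MW}, and second moment
methods produce stable states in zero field \cite{DGZ,MSS}. States stable
against $k$ flips were studied for short-range spin glasses in \cite{NS}.
Soltanalian \cite{Solt} determined the analogue of our cluster size for
high-scoring assignments of a sparse parity model, where it is bounded.

We show that for $\alpha$ bounded below by a constant larger than
$\alpha_*$, the critical cluster size is of order
$\theta=K\beta_se^{-\alpha\beta_s}$ whenever $\theta\to\infty$. Here
$1/\beta_s$ is the noise variance. The logarithm of the typical number of
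local minima has the same order. When $\theta\to0$ there is only one
local minimum. In Sun's range of loads this lowers his condition to SNR
$\log K+\log\log K$ and shows that the new threshold is sharp.

The lower bounds rest on a picture that is familiar from the
Sherrington-Kirkpatrick model. Stability forces a pseudogap in the local
fields \cite{PP,MWy}, and the ground state responds to a field through
large jumps \cite{LMW}. We turn this picture into a count, without
replicas, by means of a Gaussian integration by parts applied to
approximate minimizers in the sense of Ekeland \cite{Ekeland}.

Section 2 defines the model and states the results. Section 3 proves the
upper bounds by an annealed count centred at the MAP solution. Section 4
shows that this solution has few small excitations, and section 5 uses
this to prove the lower bounds. Section 6 is a summary. Three technical
derivations are given in the appendices.

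\section{Cluster-stable states of a model CDMA system}

We use the model of \cite{HI}, with the received signal divided by
$\sqrt\alpha$. The codes $b_1,\ldots,b_K$ are independent and uniform in
$\{\pm N^{-1/2}\}^N$, and $B$ is the matrix with these columns. The base
station receives
\begin{equation}
y=Bs^0+\nu,\qquad \nu\sim \mathcal N(0,\gamma^{-1}I),\qquad
\gamma=\alpha\beta_s ,
\end{equation}
so that $\gamma$ is the SNR. By symmetry we take the transmitted word to
be $s^0=\one=(1,\ldots,1)$. The errors of a state $s\in\{\pm1\}^K$ are
then the bits with $s_i=-1$. Put
\begin{equation}
W=B^TB=I+V,\qquad z=B^T\nu,\qquad f=B^Ty=W\one+z .
\end{equation}
The matrix $V$ has zero diagonal, and given $B$ we have
$z\sim\mathcal N(0,W/\gamma)$. The MAP solution $\hs$ minimizes
\begin{equation}
H(s)=\tfrac12 s^TWs-f\cdot s=\tfrac12|y-Bs|^2+\mathrm{const},
\end{equation}
which is the Hamiltonian of \cite{HI} divided by $\alpha$. The minimizer
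is almost surely unique when $W$ is invertible.

The local fields are $h(s)=f-Vs$, and we call $\lambda_i(s)=s_ih_i(s)$
the margin of bit $i$. For a set $S$ of bits, let $s_S$ be the vector
equal to $s$ on $S$ and to zero elsewhere. Flipping $S$ gives
$s^S=s-2s_S$, and half of the change in energy is
\begin{equation}
\Delta_S(s)=\tfrac12[H(s^S)-H(s)]=\sum_{i\in S}\lambda_i(s)-q_S(s),
\qquad q_S(s)=-s_S^TVs_S .
\label{eq:Delta}
\end{equation}
Thus, if $f_i$ is moved by $t$ in the direction of $s_i$, then
$\Delta_S(s)$ increases by $t$ for $S\ni i$ and is unchanged otherwise.

A state is {\it $k$-stable} if $\Delta_S(s)\ge0$ whenever $|S|\le k$. Let
$g_k$ be the number of $k$-stable states. The $1$-stable states are the
local minima, and $g_1$ is the number called $g_0$ in \cite{HI}. The
{\it critical cluster size} is
\begin{equation}
k_c=\min\{k\ge1: g_k=1\}.
\end{equation}
It is the least $k$ for which descent by flips of at most $k$ bits ends
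at $\hs$ from every initial state.

We let $K\to\infty$, and allow $\alpha$ and $\beta_s$ to depend on $K$ in
any way subject to $\alpha\ge\alpha_0$, where $\alpha_0>1$ is fixed.
Positive constants $c,C$ depend only on $\alpha_0$ and on any parameter
shown as a subscript. We write $\asymp$ for equality up to such
constants, $\bra\cdots\ket$ for the average over codes and noise, and
$\bra X;\mathcal E\ket$ for the average restricted to an event
$\mathcal E$. ``With high probability'' means with probability tending to
one. Define
\begin{equation}
\rho=\sqrt\gamma\,e^{-\gamma/2},\qquad
\theta=\frac{K^2\rho^2}{N}=K\beta_se^{-\alpha\beta_s}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\alpha_0>\alpha_*$. Then $\Prob(g_1>1)\le C\theta+o(1)$. If
$\theta\to\infty$, then with high probability every local minimum differs
from $\hs$ in at most $C\theta$ bits, and
\[
k_c\le C\theta,\qquad \log g_1\le C\theta .
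\]
In this case also $\bra\log g_1\ket\le C\theta$ for large $K$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\alpha_0>1$ and $\theta\to\infty$. For every $\delta\in(0,1)$ there
is $c_\delta>0$ such that, for large $K$, each of the following holds
with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $g_k\ge1/\delta$ for all $k\le c_\delta\theta$. In particular,
$k_c>c_\delta\theta$.
\item[(ii)] $\log g_k\ge c_\delta\theta$ for all
$k\le 1+c_\delta\sqrt{\theta/\log K}$.
\end{enumerate}
\end{theorem}

The scale $\theta$ can be understood as follows. Flipping $u$ bits shifts
the other fields by about $\sqrt{u/N}$. The density of $1+z_i$ at zero is
of order $\rho$, so about $K\rho\sqrt{u/N}$ bits are sensitive to this
shift. The two numbers agree when $u=\theta$.

For fixed $\alpha>\alpha_*$ the theorems give the following picture.
\begin{itemize}
\item For fixed $\beta_s$, spurious solutions survive all flips of $o(K)$
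bits. The quenched entropy $K^{-1}\bra\log g_1\ket$ is within constant
factors of $\beta_se^{-\alpha\beta_s}$ for large $K$. It is therefore
small for strong noise, as observed in \cite{HI}, and also for weak
noise.
\item For $\gamma=x\log K$ with $0<x<1$, both $k_c$ and $\log g_1$ are of
order $K^{1-x}\log K$ in probability.
\item Write $\gamma=\log K+\log\log K+w$. Then $\Prob(g_1=1)\to1$ if
$w\to\infty$ or if $K\gamma\to0$, while $\Prob(g_1=1)\to0$ if
$w\to-\infty$ and $K\gamma\to\infty$. To leading order, the upper
threshold is half of the error-free scale $2\log K$.
\end{itemize}

We close this section with the facts about the codes that we need. Let
$a$ be a small constant and $\gamma_0\ge1/a$ a large one, both depending
only on $\alpha_0$. We distinguish two cases and set
\begin{equation}
(m,\sigma)=
\begin{cases}
(K,\ \sqrt{a/\gamma}) & \mbox{if }\gamma\le\gamma_0\quad\mbox{(high noise)},\\
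(Ke^{-\gamma/3},\ 1/\gamma) & \mbox{if }\gamma>\gamma_0\quad\mbox{(low noise)}.
\end{cases}
\end{equation}
Note that $\theta\le Ke^{-\gamma/2}\le m$. In particular, $\theta\ge1$
implies $\gamma\le2\log K$ and $m\ge K^{1/3}$. For a fixed set $S$ of
size $u$, and $t\ge0$, Theorem 4.6.1 of \cite{Versh} gives
\begin{equation}
\Prob\big(\|V_{SS}\|>C\max(x,x^2)\big)\le2e^{-t^2},\qquad
x=(\sqrt u+t)/\sqrt N .
\label{eq:tail}
\end{equation}
Since $W$ is positive semidefinite, $q_S(s)\le u\min(1,\|V_{SS}\|)$.
Hence, for fixed $s$,
\begin{equation}
\big\bra (q_S(s)_+/u)^{4u}\big\ket^{1/4}\le(C\sqrt{u/N})^u .
\label{eq:moment}
\end{equation}

\begin{lemma}\label{lem:good}
There is an event $\cG$, determined by $B$ and of probability
$1-O(K^{-2})$, on which
\begin{equation}
2aI\le W\le CI,\qquad
\|V_{SS}\|\le C\sqrt{|S|\log(eK/|S|)/N}\quad\mbox{for all }S\neq\emptyset.
\label{eq:rip}
\end{equation}
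There is an event $\cF$ for which $\Prob(\cG\setminus\cF)$ is at most
$e^{-m}$ and tends to zero, with the following property. On
$\cG\cap\cF$, a state $s$ with more than $m$ errors has
$H(s)\ge H(\one)+2am$, and if $\alpha_0>\alpha_*$ it is not a local
minimum.
\end{lemma}

The proof is in Appendix A. In the low noise case, (\ref{eq:rip}) gives
\begin{equation}
\|V_{SS}\|\le C\sqrt{m\gamma/N}\le1/\gamma\qquad\mbox{for }|S|\le2m .
\label{eq:sparse}
\end{equation}

\section{Local minima around the MAP solution: annealed bound}

Our basic estimate says that prescribed bits of $\hs$ are unlikely to
have small margins simultaneously. It is a bound of Wegner type
\cite{Wegner}, obtained by freezing those bits, as is done in smoothed
analysis \cite{BV}. The work lies in obtaining the factor $\rho$ up to a
constant at every noise level.

\begin{lemma}\label{lem:wegner}
Let $1\le u\le\min(K,2m)$. For $|S|=u$, let $\ell_S(s)\ge0$ be a given
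function of the matrix $(s_iV_{ij}s_j)_{i,j\in S}$. In the low noise
case, assume that $\ell_S(s)\le2/\gamma$ on $\cG$. Then
\begin{equation}
\Big\bra\#\Big\{S:|S|=u,\ \sum_{i\in S}\lambda_i(\hs)\le u\,\ell_S(\hs)\Big\}
;\cG\cap\cF\Big\ket
\le\Big(\frac{C\sqrt{\theta N}}{u}\Big)^u\bra\ell^{2u}\ket^{1/2}.
\end{equation}
Here $\ell$ stands for $\ell_S(s)$ with fixed $S$ and $s$, whose law does
not depend on their choice.
\end{lemma}

The derivation is given in Appendix B.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $n_u$ be the number of local minima at Hamming distance $u$ from
$\hs$. On $\cG\cap\cF$ we have $n_u=0$ for $u>2m$, and $n_1=0$ almost
surely. Since $h(s^S)=h(s)+2Vs_S$,
\[
\sum_{i\in S}\lambda_i(s^S)=2q_S(s)-\sum_{i\in S}\lambda_i(s).
\]
So $\hs^S$ can be a local minimum only if
$\sum_{i\in S}\lambda_i(\hs)\le2q_S(\hs)$. Lemma \ref{lem:wegner} with
$\ell_S=2(q_S)_+/u$, together with (\ref{eq:moment}) and
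(\ref{eq:sparse}), gives
\begin{equation}
\bra n_u;\cG\cap\cF\ket\le(C_1\theta/u)^{u/2}.
\label{eq:nu}
\end{equation}
If $C_1\theta\le1$, the sum over $u\ge2$ is at most $C\theta$. This
proves the first assertion, which is trivial for $C_1\theta>1$.

Now let $\theta\to\infty$. The terms (\ref{eq:nu}) with
$u\ge4C_1\theta$ are at most $2^{-u}$. With high probability, therefore,
one flip of at most $4C_1\theta$ bits leads from any local minimum to
$\hs$, and this bounds $k_c$. Every term is at most $e^{C_1\theta}$, so
$\bra g_1;\cG\cap\cF\ket\le e^{C\theta}$. Markov's inequality then bounds
$\log g_1$. Jensen's inequality bounds $\bra\log g_1\ket$, because the
complement of $\cG\cap\cF$ contributes at most
$K(CK^{-2}+e^{-m})=o(1)$.
\end{proof}

\section{Distribution of the small excitations}

From here on $\alpha_0>1$ and $\theta\to\infty$. For a constant
$\epsilon\in(0,1/2)$ we put
\begin{equation}
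\kappa=\epsilon\sqrt{\theta/N}=\epsilon\rho/\alpha,\qquad
Z=\#\{i:\lambda_i(\hs)\le\kappa\}.
\end{equation}
Note that $\kappa\le\min(1,2/\gamma)$. Without interactions, $Z$ would be
of order $K\rho\kappa=\epsilon\theta$. We show that it is much smaller.
The reason, as in \cite{PP}, is that a large set of bits with small
margins would contain a cluster whose flip lowers the energy. We use the
following fact, proved in Appendix A.

\begin{lemma}\label{lem:rough}
Let $R\ge1$ and let $S$ be a fixed set of size $u\ge C_R$. With
probability at least $1-e^{-Ru}$, some $S'\subset S$ has
$q_{S'}(\one)\ge c_Ru^{3/2}/\sqrt N$.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $\zeta\in(0,1)$ and $R\ge1$, and let $\epsilon$ be small enough in
terms of $\zeta$ and $R$. Then for large $K$,
\[
\Prob(\cG\cap\cF,\ Z\ge u)\le e^{-Ru}\qquad
\mbox{for all integers } u\in[\zeta\epsilon\theta,\,m].
\]
\end{lemma}

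\begin{proof}
Suppose that $u$ bits with margins at most $\kappa$ form a set $S$. By
(\ref{eq:Delta}), $q_{S'}(\hs)\le\kappa u$ for all $S'\subset S$. Let
$\ell_S$ be $\kappa$ times the indicator of this property. For any
$R'\ge1$, the conditions $\epsilon<c_{R'}^2\zeta$ and
$u\ge\zeta\epsilon\theta$ give $\kappa u<c_{R'}u^{3/2}/\sqrt N$. Lemmas
\ref{lem:wegner} and \ref{lem:rough} then bound the probability by
$(C\epsilon\theta/u)^ue^{-R'u/2}\le(C/\zeta)^ue^{-R'u/2}$. We take $R'$
large.
\end{proof}

The next lemma passes from single bits to all clusters of size up to a
small multiple of $\theta$.

\begin{lemma}\label{lem:stiff}
For every $L\ge1$ and $\delta>0$ there is $c_{L,\delta}>0$ such that, for
large $K$, with probability at least $1-\delta$,
\begin{equation}
\Delta_S(\hs)\ge\frac{L|S|}{K\rho}\qquad
\mbox{whenever }|S|\le c_{L,\delta}\,\theta .
\label{eq:stiff}
\end{equation}
\end{lemma}

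\begin{proof}
We shall push the few small margins upwards. This enforces
(\ref{eq:stiff}) at almost no cost in probability. Fix a small $\zeta$,
take $\epsilon$ from Lemma \ref{lem:gap} with $R=1$, and put
$u_0=\zeta\epsilon\theta$. We claim that if $c'>0$ is small in terms of
$\epsilon$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $Z\le u_0$.
\item[(b)] Every $S$ with $|S|\le c'\theta$ has
$\sum_{i\in S}\lambda_i(\hs)\le\kappa|S|/2$ or
$\Delta_S(\hs)\ge\kappa|S|/4$.
\item[(c)] Every $S$ with $|S|\le u_0$ has
$\sum_{i\in S}|(\gamma W^{-1}z)_i|\le Cu_0\sqrt{\gamma\log(eK/u_0)}$.
\end{enumerate}
Property (a) follows from Lemma \ref{lem:gap}. Property (c) is a union
bound over sets and signs, since on $\cG$ the Gaussian vector
$\gamma W^{-1}z$ has covariance at most $C\gamma I$. A set of size $u$
that violates (b) has $q_S>\kappa u/4$ and
$\sum_{i\in S}\lambda_i<2q_S$. For a fixed set and a fixed state, the
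first of these has probability at most $2e^{-c\epsilon^2\theta}$ by
(\ref{eq:tail}). Apply Lemma \ref{lem:wegner} with $\ell_S=2q_S/u$ if
$q_S>\kappa u/4$, and $\ell_S=0$ otherwise. By (\ref{eq:moment}) and the
Cauchy-Schwarz inequality, the average number of violating sets on
$\cG\cap\cF$ is at most
\[
2e^{-c\epsilon^2\theta/4}\sum_{u\le c'\theta}(C\theta/u)^{u/2}
\le2\theta\,e^{-c\epsilon^2\theta/4}(C/c')^{c'\theta/2}=o(1).
\]

Now fix $B$ in $\cG$ and put $t=2L/(K\rho)$, so that
$t/\kappa=2L/(\epsilon\theta)\to0$. Consider the map
\begin{equation}
f\mapsto f+v,\qquad v_i=t\,\hs_i\,\big(1-\lambda_i(\hs)/\kappa\big)_+ .
\end{equation}
It does not lower any $\Delta_S(\hs)$, so it sends each region
$\{f:\hs=s\}$ into itself. On that region it is strictly increasing in
each coordinate separately. It is therefore injective, with Jacobian
$(1-t/\kappa)^Z$. Under (a) the Jacobian is at least $1-2L\zeta$.

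The logarithm of the density of $f$ changes by
$-\gamma v^TW^{-1}z-\frac\gamma2v^TW^{-1}v$. Put
$x=u_0/K\le\zeta\rho^2$. Under (a) and (c), the size of this change is at
most
\[
CL\frac{\sqrt\gamma}{\rho}\,x\sqrt{\log(e/x)}+C\gamma t^2u_0
\le CL\zeta^{3/4}\sqrt{\gamma\rho}+\frac{CL^2\gamma}{N}
\le CL\zeta^{3/4}+o(1).
\]
If $\zeta$ is small in terms of $L$ and $\delta$, the image of the event
(a)--(c) thus has probability at least $1-\delta$ after averaging over
$B$.

On this image (\ref{eq:stiff}) holds with $c_{L,\delta}=c'$. Indeed, for
a set of the first kind in (b), the map raises $\Delta_S\ge0$ by at least
$t\sum_{i\in S}(1-\lambda_i/\kappa)\ge t|S|/2$. A set of the second kind
already has $\Delta_S\ge\kappa|S|/4\ge t|S|/2$.
\end{proof}

\section{The number of cluster-stable states: quenched bound}

Given $B$ in $\cG$, we split the noise as $z=z^0+\sigma\xi$, where $\xi$
is standard Gaussian and $z^0\sim\mathcal N(0,W/\gamma-\sigma^2I)$ is
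independent of it. Let $U$ be the set of all bits in the high noise case,
and $U=\{i:|1+z_i^0|\le\sigma\}$ in the low noise case. Put $n=|U|$ and
\begin{equation}
H^0(s)=H(s)+\sigma\,\xi\cdot s_U .
\end{equation}
Neither $U$ nor $H^0$ depends on $\xi_U$. We write $\bra\cdots\ket_\xi$
and $\Prob_\xi$ for the average and the probability over $\xi_U$ alone.
The following lemma, proved in Appendix C, says that the ground state
energy responds to $\xi_U$.

\begin{lemma}\label{lem:response}
With high probability, $n\asymp K\rho\sigma$, $n\le m$ and
$\min H^0-\min H\ge c_0\sigma n$.
\end{lemma}

Let $\cG'$ be the part of $\cG$ on which the first two of these
properties hold. Note that $K\rho\sigma\to\infty$.

Fix $\eta>0$ and an integer $k\ge0$, and put $\tau=\eta/\sigma$. On
$\cG'$ we have $\tau n\asymp\eta K\rho$. For $T\subset U$ define
\begin{equation}
\cA_T=\{s:\ s\mbox{ is $k$-stable and }
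\Delta_S(s)\ge-\eta|S\cap T|\mbox{ for all }S\},\qquad M_T=|\cA_T| .
\end{equation}
For $k=0$ the first condition is empty. The second says that $s$ is a
ground state for the field $f+\eta s_T$. The families $\cA_T$ increase
with $T$, and all contain $\hs$. We call bit $i$ {\it soft} for $s$ if
$\Delta_S(s)<\eta$ for some $S\ni i$ with $|S|\le k$. Let $\Sigma$ be the
largest number of soft bits in $U$ of any member of $\cA_U$.

\begin{proposition}\label{prop:gain}
For every $\delta\in(0,1)$ there is $d_\delta\in(0,1)$, depending only on
$\delta$ and $\alpha_0$, with the following property. Suppose that
\[
\tau\le d_\delta,\qquad \eta K\rho\ge1/d_\delta,\qquad
\bra\Sigma;\cG'\ket\le d_\delta\,\eta K\rho .
\]
Then $\Prob(\cG',\ \log M_U\ge d_\delta\,\eta K\rho)\ge1-\delta$ for
large $K$.
\end{proposition}

\begin{proof}
As $\xi_i$ increases, states with $s_i=1$ enter $\cA_T$ and states with
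$s_i=-1$ leave it. Unless $i$ is soft, adding $i$ to $T$ makes the former
enter earlier and the latter leave later. We first make this
quantitative for one bit, and then sum over bits.

{\it Step 1.} Fix $p\in(0,1]$, $T\subset U$ and $i\in U\setminus T$. Let
$M_\pm$ count the members of $\cA_T$ with $s_i=\pm1$, and let $\pi_i$ be
the fraction of members for which $i$ is soft. Put
\[
F(x,y)=\frac{x-y}{(x+y)^{1+p}},\qquad \phi_i=F(M_+,M_-),\qquad
G_i=M_T^{-p}-M_{T\cup\{i\}}^{-p}\ge0 .
\]
A prime will denote the value after $\xi_i$ is replaced by $\xi_i+\tau$,
that is, $f_i$ by $f_i+\eta$. We claim that
\begin{equation}
|\phi_i'-\phi_i|\le\frac3p(G_i+G_i')+6(\pi_i+\pi_i').
\label{eq:line}
\end{equation}
We have $M_+'\ge M_+$ and $M_-'\le M_-$. Consider a state counted by
$M_+'$ for which $i$ is not soft at the primed point. At the unprimed
point it is still $k$-stable, and it belongs to $\cA_{T\cup\{i\}}$. Let
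$M_+^*$ be the larger of $M_+$ and the number of such states. Then
$M_{T\cup\{i\}}\ge M_+^*+M_-$. Since $|\partial_xF|\le3(x+y)^{-1-p}$,
\[
|F(M_+^*,M_-)-F(M_+,M_-)|\le3G_i/p .
\]
Next put $r=(M_+'-M_+^*)/(M_+'+M_-)\le\pi_i'$. As $|F|\le1$ for
$x+y\ge1$,
\[
|F(M_+',M_-)-F(M_+^*,M_-)|\le\min\{2,-3\log(1-r)\}\le6\pi_i' .
\]
The same argument, with the two signs and the two points exchanged,
bounds $|F(M_+',M_-)-F(M_+',M_-')|$ by $3G_i'/p+6\pi_i$. This proves
(\ref{eq:line}).

Let $\varphi$ be the standard Gaussian density and
$\psi(x)=\min\{\varphi(x),\varphi(x+\tau)\}$. The difference
$\psi(x-\tau)-\psi(x)$ equals $\varphi(x)-\varphi(x+\tau)$ for
$x\ge\tau/2$. It equals $\varphi(x-\tau)-\varphi(x)$ for $x\le-\tau/2$,
and it is $O(\tau)$ in between. Hence it is within $C\tau^2$ of
$\tau x\varphi(x)$ in $L^1$. We integrate (\ref{eq:line}) against
$\psi(\xi_i)$ and average over the rest of $\xi_U$. With
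$\Psi_T=\bra M_T^{-p}\ket_\xi$, this gives
\begin{equation}
\tau\bra\xi_i\phi_i\ket_\xi\le\frac6p\big(\Psi_T-\Psi_{T\cup\{i\}}\big)
+12\bra\pi_i\ket_\xi+C\tau^2 .
\label{eq:ibp}
\end{equation}

{\it Step 2.} Let $\mathcal R$ be the event that
$\min H^0-\min H\ge c_0\sigma n$ and $|\xi_U|^2\le2n$. By Lemma
\ref{lem:response} and Markov's inequality, with probability at least
$1-\delta/2$ the variables other than $\xi_U$ are such that
\[
\cG'\mbox{ holds},\qquad \Prob_\xi(\mathcal R)=1-o(1),\qquad
\bra\Sigma\ket_\xi\le Cd_\delta\tau n/\delta .
\]
Fix such values. Every $s\in\cA_T$ has $H(s)\le\min H+2\eta n$, so on
$\mathcal R$
\[
\xi\cdot s_U=[H^0(s)-H(s)]/\sigma\ge(c_0-2\tau)n .
\]
If $|T|\le c_1n$, with $c_1$ and $\tau$ small, it follows that
$\xi\cdot s_{U\setminus T}\ge c_0n/2$ on $\mathcal R$. Off $\mathcal R$
we use $|\xi\cdot s_{U\setminus T}|\le\sqrt n\,|\xi_U|$. Since $\phi_i$
is $M_T^{-p}$ times the mean of $s_i$ over $\cA_T$, we obtain
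\[
\sum_{i\in U\setminus T}\bra\xi_i\phi_i\ket_\xi\ge(c_0\Psi_T/2-o(1))\,n .
\]
Now sum (\ref{eq:ibp}) over $i\in U\setminus T$, using
$\sum_i\pi_i\le\Sigma$, and take $d_\delta$ small. We find that if
$|T|\le c_1n$ and $\Psi_T\ge\delta/6$, then some $i\in U\setminus T$ has
\[
\Psi_{T\cup\{i\}}\le\Psi_T-c_0\delta p\tau/144 .
\]
Choose $p=C_\delta/(\tau n)$, with $C_\delta$ so large that
$\lfloor c_1n\rfloor$ such decrements add up to more than $1$. We have
$p\le1$ if $d_\delta$ is small. Starting from $T=\emptyset$ and adding
bits one by one, we must reach $\Psi_T<\delta/6$. Hence
$\Psi_U<\delta/6$, and
$\Prob_\xi(\log M_U\le1/p)\le e\Psi_U<\delta/2$. Finally,
$1/p\ge d_\delta\eta K\rho$ if $d_\delta$ is small.
\end{proof}

To apply the proposition we transfer the results of section 4 from $\hs$
to all of $\cA_U$. Let $Q(s,f)$ be any property of a state and a field,
possibly depending on $B$, and let $\tau\le1$. Then
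\begin{equation}
\Prob\big(\cG',\ Q(s,f+\eta s_U)\mbox{ for some }s\in\cA_U\big)
\le e^{C_2\eta K\rho}\,\Prob\big(\cG,\ Q(\hs,f)\big)^{1/2}.
\label{eq:transfer}
\end{equation}
To see this, take a union bound over $s$, and in the term for $s$ shift
$\xi_U$ by $\tau s_U$. After the shift $s$ is the ground state, so only
one term survives for each $\xi_U$. The ratio of the Gaussian densities
is at most $\exp(\tau\sum_{i\in U}|\xi_i|)$, whose mean square is at most
$e^{4\tau n}$. The Cauchy-Schwarz inequality gives (\ref{eq:transfer}).

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Take $k=0$, so that $\Sigma=0$. Take $\eta=L/(K\rho)$ with
$L=(1+\log(1/\delta))/d_{\delta/2}$, so that $\tau\to0$. By Proposition
\ref{prop:gain}, with probability at least $1-\delta/2$ the event $\cG'$
holds and $M_U\ge1/\delta$.

Suppose that some $s\in\cA_U$ has $\Delta_S(s)<0$ for a set with
$|S|\le c_\delta\theta$. At the field $f+\eta s_U$ it then has
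$\Delta_S(s)<L|S|/(K\rho)$. By Lemma \ref{lem:stiff}, we can choose
$c_\delta$ so that $\hs$ has such a set with probability at most
$e^{-2C_2L}\delta^2/4$. By (\ref{eq:transfer}), outside a further event
of probability $\delta/2$, all members of $\cA_U$ are stable against
flips of at most $c_\delta\theta$ bits.

(ii) Put $\zeta=d_\delta/4$ and $R=2+2C_2/\zeta$, and take $\epsilon$
small enough for Lemma \ref{lem:gap}. Let $\eta=\kappa/3$. Then
$\eta K\rho=\epsilon\theta/3\to\infty$. Since $\rho/\sigma$ is bounded,
$\tau\le C\epsilon\le d_\delta$ for small $\epsilon$. Let
$k=1+\lfloor c\epsilon\sqrt{\theta/\log K}\rfloor$, where $c$ is so small
that (\ref{eq:rip}) gives $2(k-1)\max_{i,j}|V_{ij}|\le\eta$.

Suppose that $s$ is $k$-stable and that $i$ is soft for $s$ because of
the set $S$. The identity
\[
\Delta_S=\Delta_{S\setminus\{i\}}+\lambda_i+2s_i\sum_{j\in S}V_{ij}s_j
\]
shows that $\lambda_i(s)\le2\eta$. At the field $f+\eta s_U$ this margin
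is at most $\kappa$. By (\ref{eq:transfer}) and Lemmas \ref{lem:good} and
\ref{lem:gap}, for integers $u\in[\zeta\epsilon\theta,m]$,
\[
\Prob(\cG',\ \Sigma\ge u)\le
e^{C_2\epsilon\theta}\big(e^{-Ru}+e^{-m}\big)^{1/2}\le e^{-u}+e^{-m/4},
\]
where we used $\theta\le m$ and took $\epsilon\le1/(4C_2)$. As
$\Sigma\le n\le m$ on $\cG'$, summation over $u$ gives
$\bra\Sigma;\cG'\ket\le\zeta\epsilon\theta+o(1)\le d_\delta\eta K\rho$.
Proposition \ref{prop:gain} now shows that
$\log g_k\ge\log M_U\ge d_\delta\epsilon\theta/3$ with probability at
least $1-\delta$. Smaller values of $k$ follow by monotonicity.
\end{proof}

\section{Summary}

We have determined the order of the cluster size at which local search
for the CDMA MAP solution loses its last spurious resting point, when
$\alpha\ge\alpha_0>\alpha_*$. If $\theta=K\beta_se^{-\alpha\beta_s}$
tends to zero, single flips suffice. If it tends to infinity, flips of
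order $\theta$ bits are necessary and sufficient, and the logarithm of
the number of local minima is also of order $\theta$. The lower bounds
hold for every $\alpha_0>1$.

Several points remain open. We have not identified the constants, nor the
law of $g_1$ when $\theta$ has a finite positive limit. For
$\sqrt{\theta/\log K}\ll k\ll\theta$ we have shown that $g_k$ diverges in
probability, but not that $\log g_k$ is of order $\theta$. We do not
claim that $\alpha_*$ is optimal. It is used only to exclude local minima
with a positive fraction of errors at low noise. The case $\alpha\le1$
would need a different argument, since $W$ is then not bounded below.

\appendix

\section{Estimates for the spreading codes}

\begin{proof}[Proof of Lemma \ref{lem:good}]
By \cite{RV}, the least singular value of $\sqrt NB$ is at most
$x(\sqrt N-\sqrt{K-1})$ with probability at most
$(Cx)^{N-K+1}+e^{-cN}$. This gives $W\ge2aI$ for small $a$. The other
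bounds in (\ref{eq:rip}) follow from (\ref{eq:tail}) with
$t^2=3u\log(eK/u)$ and a union bound.

Write $w_E=\one_E^TW\one_E$ and $\bar z_E=\sum_{i\in E}z_i$. By
(\ref{eq:rip}) there is a constant $x_0>0$ such that
$0.99|E|\le w_E\le1.01|E|$ whenever $|E|\le x_0K$. If
$\alpha_0>\alpha_*$, we also include in $\cG$ the condition
\begin{equation}
w_E\ge(\tfrac12+a)|E|\qquad\mbox{for }|E|>x_0K ,
\label{eq:sun}
\end{equation}
which we verify as in \cite{Sun}. The ratio $w_E/|E|$ is the mean of $N$
independent copies of $Y^2$, where $Y$ is a normalized sum of $|E|$
random signs. By the central limit theorem,
$\bra e^{-Y^2/2}\ket\to2^{-1/2}$. So (\ref{eq:sun}) fails with
probability at most $2^K(e^{1/4+a/2}2^{-1/2}+o(1))^N$. This is
exponentially small if $\alpha_0>\alpha_*$ and $a$ is small.

In the high noise case there is nothing to prove about $\cF$. In the low
noise case, let $\cF$ be the event that every $E$ with $|E|>m$ satisfies
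\[
\bar z_E\ge-0.9|E|\ \mbox{ if }|E|\le x_0K,\qquad
\bar z_E\ge-a|E|\ \mbox{ if }|E|>x_0K .
\]
Given $B$ in $\cG$, the variable $\bar z_E$ is centred Gaussian with
variance $w_E/\gamma$. The sets of size $j$ therefore contribute at most
$(e^{1+\gamma/3}e^{-0.4\gamma})^j$ to the failure probability in the
first range, and at most $(e\,x_0^{-1}e^{-ca^2\gamma})^j$ in the second.
Both are at most $e^{-c\gamma j}$ if $\gamma_0$ is large. The sum over
$j>m$ is then at most $e^{-m}$. It tends to zero because
$\gamma\max(1,m)\to\infty$.

For the state $s$ with error set $E$ we have
\[
H(s)-H(\one)=2(w_E+\bar z_E),\qquad
\sum_{i\in E}\lambda_i(s)=-(2w_E-|E|+\bar z_E).
\]
Take $a\le0.08$. On $\cG\cap\cF$ and for $|E|>m$, the first expression is
at least $2a|E|$. Under (\ref{eq:sun}) the second is negative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
Put $A=\sqrt NV_{SS}$. By (\ref{eq:tail}), there is $\Lambda=\Lambda(R)$
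such that $\|A\|\le\Lambda\sqrt u$ with probability at least
$1-2e^{-2Ru}$. Split $S$ into halves $S_1,S_2$ and fix the codes of
$S_1$, with $\|B_{S_1}\|^2\le1+\Lambda$. The sum
$\sum_{i\in S_1,j\in S_2}|A_{ij}|$ has mean at least $cu^2$ by
Khintchine's inequality. It is a convex function of the random signs in
the codes of $S_2$, with Lipschitz constant at most $u\sqrt{1+\Lambda}$.
By Talagrand's inequality, a convex $1$-Lipschitz function of independent
signs deviates from its mean by $t$ with probability at most
$2e^{-ct^2}$ \cite[Theorem 5.2.16]{Versh}. For large $u$ we therefore
have, with probability at least $1-e^{-Ru}$,
\begin{equation}
\|A\|\le\Lambda\sqrt u,\qquad\sum_{i,j}|A_{ij}|\ge cu^2 .
\end{equation}

The rest is a one-sided discrepancy argument of the kind used by
Bollob\'as and Scott \cite{BS}. Fix such an $A$. Let $\chi_i$ be
independent Bernoulli variables with a small mean $r$, let $\mathrm E$
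be the average over them, and put $x=A\chi$. Take an independent copy
$\chi'$ and let $D=\{i:\chi_i\ne\chi_i'\}$. Khintchine's inequality and
the Cauchy-Schwarz inequality give
\[
\mathrm E|x_j|\ge\tfrac12\mathrm E\Big|\sum_iA_{ij}(\chi_i-\chi_i')\Big|
\ge c\,\mathrm E\sum_{i\in D}\frac{|A_{ij}|}{\sqrt{|D|}}
=c\,\frac{\mathrm E\sqrt{|D|}}{u}\sum_i|A_{ij}| .
\]
Hence $\sum_j\mathrm E|x_j|\ge c\sqrt r\,u^{3/2}$ for $u\ge1/r$. Let
$w_j=r(1-\chi_j)$ if $x_j<0$, and $w_j=0$ otherwise. Since $x_j$ is
independent of $\chi_j$,
\[
2\mathrm E\,w\cdot x=-r(1-r)\sum_j(\mathrm E|x_j|-\mathrm Ex_j).
\]
Each of $\mathrm E\chi^TA\chi$, $w^TAw$ and $r|\sum_j\mathrm Ex_j|$ is at
most $r^2\Lambda u^{3/2}$. Therefore
\[
\mathrm E(\chi+w)^TA(\chi+w)\le(3\Lambda r^2-cr^{3/2})u^{3/2}\le-c_Ru^{3/2}
\]
if $r$ is small in terms of $\Lambda$. The vector $\chi+w$ lies in
$[0,1]^S$. The quadratic form has zero diagonal, so its minimum over this
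cube is attained at a vertex $\one_{S'}$.
\end{proof}

\section{Derivation of the bound on small margins}

We prove Lemma \ref{lem:wegner}. Fix $S$ and a sign pattern $\omega$ on
$S$. Let $s^\omega$ minimize $H$ among the states equal to $\omega$ on
$S$, and put $\ell=\ell_S(s^\omega)$, which depends only on the codes of
$S$. Let $P$ be the probability that $\cG$ holds, that $s^\omega$ has at
most $m$ errors, and that the vector $h_S=(h_i(s^\omega))_{i\in S}$ lies
in the simplex
\[
\Big\{x\in\mathbb R^S:\ \omega_ix_i\ge0,\ \sum_i|x_i|\le u\ell\Big\}.
\]
There are at most $(2eK/u)^u$ pairs $(S,\omega)$, and
$K\rho=\sqrt{\theta N}$. So it is enough to show that
\begin{equation}
P\le(C\rho)^u\bra\ell^{2u}\ket^{1/2}.
\label{eq:P}
\end{equation}

Condition on $B$ in $\cG$ and on $z_i$ for $i\notin S$. This determines
$s^\omega$. The vector $h_S$ is then Gaussian, with a covariance matrix
$\Gamma\ge(2a/\gamma)I$. Its density at $x$ is
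$\det(2\pi\Gamma)^{-1/2}$ times the minimum over $t\in\mathbb R^S$ of the
conditional mean of $e^{t\cdot(h_S-x)}$. The simplex has volume at most
$(e\ell)^u$. In the high noise case, the choice $t=0$ gives
(\ref{eq:P}). In the low noise case we choose $t=-\gamma\one$ and use
$\gamma\ell\le2$. This gives
\begin{equation}
P\le(C\sqrt\gamma)^u\Big\bra\ell^u\exp\Big(-\gamma\sum_{i\in S}h_i\Big);
\ \cG,\ s^\omega\mbox{ has at most $m$ errors}\Big\ket .
\label{eq:chernoff}
\end{equation}

Let $E$ be the set of errors of $s^\omega$ outside $S$, and let $u_-$ be
the number of minus signs in $\omega$. Put
\[
X=\sum_{i\in S}\omega_ib_i,\qquad Y=\sum_{i\in S}b_i,\qquad
D=2\sum_{j\in E}b_j,\qquad y'=\nu+Y-X .
\]
Then $y-Bs^\omega=y'+D$, and $D$ is a function of $y'$ and the codes
outside $S$. Moreover,
\[
\sum_{i\in S}h_i=u-2u_-+Y\cdot(y'+D).
\]
Let $\bra\cdots\ket_0$ be the average in which
$y'\sim\mathcal N(0,\gamma^{-1}I)$ is independent of $B$. The true law
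has density $\exp[\gamma y'\cdot(Y-X)-\frac\gamma2|Y-X|^2]$ with respect
to this one. Put $p=1+1/\gamma$. On the event in (\ref{eq:chernoff}), the
bound (\ref{eq:sparse}) gives
\[
|Y-X|^2\ge4u_-(1-1/\gamma),\qquad|X|^2\le pu,\qquad|D|^2\le8m .
\]
The terms in $\gamma u_-$ and in $Y\cdot y'$ cancel, and we are left with
\begin{equation}
P\le(C\sqrt\gamma\,e^{-\gamma})^u\big\bra\ell^ue^{-\gamma X\cdot y'}
e^{-\gamma Y\cdot D};\ |X|^2\le pu,\ |D|^2\le8m\big\ket_0 .
\end{equation}
We apply H\"older's inequality with exponents $p\le2$ and $p'=\gamma+1$.
In the first factor we integrate over $y'$:
\[
\big\bra\ell^{pu}e^{-p\gamma X\cdot y'};|X|^2\le pu\big\ket_0^{1/p}
\le e^{p^2\gamma u/2}\bra\ell^{pu}\ket^{1/p}
\le e^{\gamma u/2+2u}\bra\ell^{2u}\ket^{1/2}.
\]
In the second factor $Y$ is independent of $D$, and we average over the
codes of $S$ using $\cosh x\le e^{x^2/2}$:
\[
\big\bra e^{-p'\gamma Y\cdot D};|D|^2\le8m\big\ket_0^{1/p'}
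\le\exp(4p'\gamma^2um/N)\le C^u .
\]
The last step holds because $\gamma^3e^{-\gamma/3}$ is bounded. Together
these estimates prove (\ref{eq:P}). \hfill$\square$

\section{Response of the ground state energy}

We prove Lemma \ref{lem:response}. Let $s'$ be the ground state of $H^0$,
let $E$ be its set of errors, and let $h^0$ be its local fields under
$H^0$. For $i\in U$ we have $h_i^0=1+z_i^0+2(V\one_E)_i$. We first show
that with high probability $n\asymp K\rho\sigma$, $n\le m$ and
\begin{equation}
|h_U^0|\le C_3\sigma\sqrt n,\qquad\|V_{UU}\|\le C_3\sigma .
\label{eq:softU}
\end{equation}

In the high noise case $n=K$, $\rho\sigma\asymp1$ and $\sigma\ge c$. With
high probability $|z^0|^2\le CK/\gamma$, and (\ref{eq:softU}) follows.

In the low noise case, condition on $B$ in $\cG$. Each $z_i^0$ has
variance $\gamma^{-1}-\gamma^{-2}$, so $\Prob(i\in U)$ equals
$\rho\sigma$ up to absolute constant factors. The correlation
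coefficients of the $z_i^0$ are $O(\sqrt{\log K/N})$, and
$\gamma\le2\log K$. The formula for the bivariate Gaussian density then
gives $\Prob(i,j\in U)=(1+o(1))\Prob(i\in U)^2$ uniformly in $i\ne j$.
Since $K\rho\sigma=\sqrt{\theta N}/\gamma\to\infty$, Chebyshev's
inequality gives $n\asymp K\rho\sigma$ with high probability. In
particular $n\le m$ if $\gamma_0$ is large. With high probability,
\[
H(s')-H(\one)\le2\sigma\sum_{i\in U}|\xi_i|\le2\sigma n<2am ,
\]
so $|E|\le m$ by Lemma \ref{lem:good}. We apply (\ref{eq:sparse}) to
$U\cup E$. It gives $\|V_{UU}\|\le\sigma$ and, for large $\gamma_0$,
\[
|(V\one_E)_U|^2\le Cm^2\gamma/N\le CK\gamma e^{-2\gamma/3}\le\sigma^2n .
\]
Thus (\ref{eq:softU}) holds in this case too.

Under (\ref{eq:softU}), at least $3n/4$ bits of $U$ have
$|h_i^0|\le2C_3\sigma$. Let $S$ consist of those among them with
$s_i'\xi_i\le-4C_3$. The vector $\xi_U$ is independent of $s'$ and $h^0$.
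So with high probability $|S|\ge cn$ and $|\xi\cdot s_U'|\le n^{2/3}$. By
(\ref{eq:Delta}) and (\ref{eq:softU}), under $H$ we have
$\Delta_S(s')\le(2C_3-4C_3+C_3)\sigma|S|$. Hence
\[
\min H\le H(s')+2\Delta_S(s')
\le\min H^0+\sigma n^{2/3}-2C_3\sigma|S|\le\min H^0-c_0\sigma n ,
\]
which completes the proof. \hfill$\square$

\end{document}
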